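# Minimax Inference from Noisy Text Annotations: Exact Variances and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Text-based outcomes are often measured by combining a fitted classifier with a small set of human annotations. Surrogate Representation Inference (SRI; Nakamura, 2025) is asymptotically normal when the annotations are error-free, the text model recovers the true label, and a product of two estimation errors is $o(n^{-1/2})$. For categorical labels, I remove all three requirements. Given two or more coders with unknown error rates, I construct an estimator that is asymptotically normal for any informative representation of the texts, with no convergence rate for the text model. Its variance equals the local minimax risk. I then determine how much an accurate classifier and the surrogate structure can add. Let $\epsilon_n$ be the classification error and $\delta_n$ the error of the surrogacy weight. The minimax risk has three explicit limits, separated by sharp thresholds at $n\epsilon_n^2\asymp1$ and $n\epsilon_n\delta_n^2\asymp1$. In particular, noisy annotations attain the variance of error-free SRI if and only if $\epsilon_n=o(n^{-1/2})$, and a single coder then suffices.

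## 1 Introduction

Many studies compare groups by a feature of their texts, such as tone or topic. A classifier labels the whole corpus, and human coders label a random subset. Methods that combine the two sources usually treat the human labels as correct (Angelopoulos et al., 2023; Egami et al., 2023). In practice, both sources make mistakes.

Nakamura (2025) observed that a text is a surrogate for its label when coders see nothing else, and built SRI on this fact. The main theorem of that paper (Theorem 2) establishes asymptotic normality with error-free annotations. It requires a consistent outcome model, a consistent model of the predictor given the text, and an $o(n^{-1/2})$ product of their errors. An extension to two noisy coders (Theorem 4 there) asks for $o(n^{-1/4})$ rates and gives no efficiency bound.

In this paper, I determine the best attainable precision in the noisy-annotation model and construct estimators that reach it. The main device is a surrogate outcome that is unbiased whatever the quality of the classifier and is insensitive, to first order, to the estimated coder error rates. The lower bounds use the fact that a deterministic coding rule can imitate a random one on texts that never repeat.

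Section 2 describes a motivating example. Section 3 develops the estimator for an imperfect representation. Section 4 derives the thresholds for accurate classifiers. Section 5 evaluates the variances numerically, and Section 6 concludes. All proofs are in the Appendix.

**Related Literature.** With error-free labels, the estimating function in Section 3 reduces to the augmented weighting of Robins et al. (1994), as used by Egami et al. (2023). Estimation with surrogates is studied by Athey et al. (2019) and Kallus and Mao (2020), who observe the true outcome for some units.

The annotation model is that of Dawid and Skene (1979), and its identification is classical (Kruskal, 1977; Hui and Walter, 1980; Hu, 2008). Hanada and Futami (2026) use classifier scores to estimate the error rates of two binary annotators. Building on Zhou and Tchetgen Tchetgen (2024), Guo et al. (2026) and Egami and Shin (2026) prove asymptotic normality for hidden outcomes with at least three proxies, under rate conditions on nuisance functions. Their models let error rates vary with covariates, which the SRI model does not. Guo et al. leave the efficient combination of many proxies open. Theorem 1 below provides that combination for the SRI model. The use of a working distribution for a latent variable, in a way that preserves unbiasedness, follows Tsiatis and Ma (2004).

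The neighborhoods in Section 4 follow the structure-agnostic formulation of Balakrishnan et al. (2023); see also Gu et al. (2026). Random functions on fine partitions are an established tool for lower bounds (Robins and Ritov, 1997). Battaglia et al. (2024) showed that classification errors of order $n^{-1/2}$ create first-order bias in plug-in estimators. Here, the same scale governs the best variance available to any estimator.

**Contribution of this paper.** First, for categorical labels, Theorem 2 extends the main SRI theorem to noisy coders, imperfect representations, and vanishing annotation fractions, without a surrogacy score. Theorem 1 shows that the resulting variance is optimal.

Second, Theorem 3 gives the minimax risk as a function of the accuracy of the text models, with closed-form limits. It yields necessary and sufficient conditions for attaining the error-free SRI variance and for obtaining the gain from surrogacy.

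Third, Theorem 4 attains each of these limits. Under the $o(n^{-1/4})$ rate assumed for noisy SRI, one coder is enough to eliminate the entire variance cost of annotation noise, even when that coder's errors depend on the text.

## 2 Motivating Example: Tone of Congressional Speeches

Nakamura (2025) reanalyzes the immigration speeches collected by Card et al. (2022). There are 248,616 observations, of which 3,643 were assigned to at least two coders. Tone has three categories. Inter-coder agreement is about 0.5 by Krippendorff's $\alpha$, and the classifier has about 65% accuracy.

Neither error-free annotation nor a nearly perfect text model is a safe approximation here. Two questions follow. How precise can inference be with the available classifier? How good must the text models become before more precision is possible? Sections 3 and 4 answer them in turn.

## 3 The Proposed Methodology with an Imperfect Representation

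### 3.1 Assumptions, quantity of interest, and identification

Let $X=(Y,T,Z)$ consist of a text, a binary predictor, and covariates, taking values in standard Borel spaces. The true label $L\in[k]=\{1,\dots,k\}$ is unobserved. When $S=1$, $J$ coders report $\tilde L=(\tilde L^{(1)},\dots,\tilde L^{(J)})\in[k]^J$. The data are $n$ independent copies of $(X,S,S\tilde L)$.

I write $e_c$ for a coordinate vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L_2$ norm. Fitted functions are held fixed inside norms and expectations.

Fix a level $t$ and a nonconstant vector of category scores $v\in\mathbb R^k$. Define

$$\pi(Z)=\mathbb P(T=t\mid Z),\qquad w=\frac{1\{T=t\}}{\pi(Z)},\qquad m(Z)=\mathbb E[v_L\mid T=t,Z].$$

The target is the covariate-adjusted mean $\Psi=\mathbb E[m(Z)]=\mathbb E[wv_L]$. If every true label were observed, the efficiency bound would be (Hahn, 1998)

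$$V_0=\operatorname{Var}\{m+w(v_L-m)\},$$

which I take to be positive. The following assumptions describe the noisy-annotation SRI model, with its independence conditions stated jointly.

**Assumption 1 (Coding Rule).** $L=g(Y)$ for an unknown function $g$, and each category has positive probability.

**Assumption 2 (Sampling and Overlap).** $S$ is independent of $(X,L,\tilde L)$, with known $p=\mathbb P(S=1)>0$. Also, $\pi(Z)\ge\underline\pi>0$.

**Assumption 3 (Non-differential Errors).** There are unknown column-stochastic matrices $A^{(1)},\dots,A^{(J)}$, with diagonal entries above $1/2$, such that

$$\mathbb P(\tilde L=a\mid X,L=c)=Q_{ac}:=\prod_{j=1}^JA^{(j)}_{a_jc}.$$

Error-free annotation is the case $A^{(j)}=\mathrm{Id}$. In that case, a single label can be entered twice to obtain $J=2$. Under Assumption 1, the outcome residual in the error-free SRI influence function is identically zero. Hence **the variance in the main SRI theorem is $V_0$**.

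Let $\theta$ collect the off-diagonal entries of the matrices $A^{(j)}$, and write $Q=Q_\theta$. Let $\Theta$ be the compact set of values giving column-stochastic matrices with diagonals at least $1/2$.

**Definition 1 (Relevant Representation).** A function $W$ of $X$ is *relevant* if the $k$ distributions of $W$ given $L=c$ are pairwise different. Its class probabilities are $\mu=\mathbb E[e_L\mid W]$.

A relevant representation may discard much of the information about $L$. For a binary label, any classifier whose output is associated with the truth is relevant. Such a representation acts as a third measurement. For any function $r(X)$ with values in the probability simplex of $\mathbb R^k$,

$$\Gamma:=\mathbb E\big[(S/p)\,r\,e_{\tilde L}^\top\big]=BQ^\top,\qquad B=\mathbb E[r\,e_L^\top]. \tag{1}$$

The next result is a stable form of the classical identification argument.

**Proposition 1 (Identification).** *Let $J\ge2$, let $\theta_0$ satisfy Assumption 3, and let $B_0\in[0,1]^{k\times k}$ have pairwise linearly independent columns. Put $\mathcal B=[0,1]^{k\times k}\times\Theta$. There is a constant $C$ such that*

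$$|\theta'-\theta|\le C\,|B'Q_{\theta'}^\top-BQ_\theta^\top|$$

*for all $(B',\theta')\in\mathcal B$ and all $(B,\theta)\in\mathcal B$ sufficiently near $(B_0,\theta_0)$. If $W$ is relevant, the matrix $B$ in (1) has pairwise linearly independent columns both for $r=\mu$ and for the observable regression $r=\mathbb E[e_{\tilde L^{(1)}}\mid W]$.*

The proof is in Appendix S2.1. It follows that $\Psi=\mathbb E[w\,v^\top(A^{(1)})^{-1}e_{\tilde L^{(1)}}]$ is identified. No association between $T$ and $L$ is needed, so the null hypothesis of no group difference is covered.

### 3.2 Estimation and inference

For $x\in\mathbb R^k$, let $R(x)=\partial(Q_\theta x)/\partial\theta^\top$, which is linear in $x$. Fix a floor $\tau\in(0,1)$, and let $D$ be diagonal with entries $\max\{(Q\mu)_a,\tau\}$. Define

$$M=D^{-1}Q(Q^\top D^{-1}Q)^{-1}v,\qquad \Pi=D^{-1}-D^{-1}Q(Q^\top D^{-1}Q)^{-1}Q^\top D^{-1}.$$

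The vector $M$ assigns a surrogate outcome to each annotation pattern. For a bounded weight $u(X)$, set

$$H=\mathbb E[R(e_L)^\top\Pi R(\mu)],\qquad \beta_u=H^{-1}\mathbb E[u\,R(e_L)^\top M], \tag{2}$$

$$h_u=u\{M-(v^\top\mu)\mathbf 1\}-\Pi R(\mu)\beta_u. \tag{3}$$

Let $\tilde h_u$ be the entry of $h_u$ at the observed pattern $\tilde L$. The proposed estimating function is

$$\psi_u=m+w(v^\top\mu-m)+\frac Sp\,\tilde h_u. \tag{4}$$

**Lemma 1 (Unbiasedness and Orthogonality).** *Under Assumptions 1–3, with $J\ge2$ and $W$ relevant, $H$ is positive definite and*

$$Q^\top h_u=u\{v-(v^\top\mu)\mathbf 1\},\qquad \mathbb E[R(e_L)^\top h_u]=0. \tag{5}$$

*The first identity holds even if $\mu$ and $\beta_u$ in (3) are replaced by arbitrary values.*

The proof is in Appendix S2.2. By the first identity, $\psi_w$ is unbiased regardless of the text model. The second identity removes the first-order effect of estimating $\theta$. This section uses $u=w$, for which

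$$\sigma^2:=\operatorname{Var}(\psi_w)=V_0+p^{-1}\mathbb E[\tilde h_w^2]-\mathbb E[w^2(v_L-v^\top\mu)^2]\ \ge V_0. \tag{6}$$

To assess optimality, define the minimax risk of a class $\mathcal P$ over all estimators that use the data, including the full texts:

$$\mathfrak R_n(\mathcal P)=\inf_{\hat\Psi}\sup_{P\in\mathcal P}\mathbb E_P\{\hat\Psi-\Psi(P)\}^2.$$

Fix a reference law $P_0$, a text feature $F=f(Y)$, and $W=(F,T,Z)$. Let $\mathcal P_n(F)$ contain the laws that satisfy Assumptions 1–3 and the following conditions:

- They share $p$ and $\pi$ with $P_0$, and $|\theta-\theta_0|\le\zeta_n$.
- Their distribution of $(W,L)$ is within total variation distance $\zeta_n$ of its distribution under $P_0$.

I say that $F$ *leaves residual variation* if, under $P_0$, some function $U(Y)$ is uniform on $[0,1)$ and independent of $F$. This holds whenever $F$ takes finitely many values and $Y$ is atomless, which is the idealization that texts do not repeat.

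**Theorem 1 (Efficiency Bound).** *Let $P_0$ satisfy Assumptions 1–3 with $J\ge2$, fixed $p$, and $\min_{a,c}Q_{ac}\ge\tau$. Suppose that $W=(F,T,Z)$ is relevant and $F$ leaves residual variation. If $\zeta_n\to0$ and $\sqrt n\zeta_n\to\infty$, then*

$$n\,\mathfrak R_n\{\mathcal P_n(F)\}\to\sigma^2,$$

*where $\sigma^2$ is evaluated at $P_0$.*

The proof is in Appendix S2.3. Every law in this class satisfies surrogacy exactly. Without further knowledge of the texts, surrogacy therefore cannot reduce the risk below (6).

The feasible estimator uses cross-fitting (Chernozhukov et al., 2018) with a fixed number $K\ge3$ of equal folds.

1. For each fold, reserve one other fold for calibration and use the rest for training.
   - (a) On the training folds, fit $\hat\mu$, $\hat\pi$, $\hat m$, and a weight $\hat u$. The default is $\hat u=\hat w=1\{T=t\}/\hat\pi$.
   - (b) On the calibration fold, compute the sample version $\hat\Gamma$ of (1) with $r=\hat\mu$. Obtain $\hat\theta$ by minimizing $|\hat\Gamma-BQ_\theta^\top|$ over $\mathcal B$.
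   - (c) On the same fold, obtain $\hat\beta$ from the sample version of (2), replacing $e_L$ by $(S/p)(\hat A^{(1)})^{-1}e_{\tilde L^{(1)}}$.
   - (d) On the original fold, evaluate (4) at the fitted quantities to obtain $\hat\psi_i$. Set the correction to zero if a required inverse does not exist.
2. Report $\hat\Psi=n^{-1}\sum_i\hat\psi_i$ and $\hat\sigma^2=n^{-1}\sum_i(\hat\psi_i-\hat\Psi)^2$.

**Assumption 4 (Regularity Conditions).** The function $\hat\mu$ takes values in the simplex, $\hat\pi\in[\underline\pi,1]$, and $\hat m\in[\min v,\max v]$. In every fold:

- (a) $\|\hat\mu-\mu\|=o_p(1)$, where $\mu$ corresponds to some relevant $W$.
- (b) $\|\hat\pi-\pi\|+\|\hat m-m\|=o_p(1)$ and $\|\hat\pi-\pi\|\,\|\hat m-m\|=o_p\{(np)^{-1/2}\}$.

Condition (a) does not require true labels. One can regress the first coder's label on $W$ to get a consistent $\hat r$, apply Step 1(b) with $\hat r$ to held-out training data, and project $(\hat A^{(1)})^{-1}\hat r$ onto the simplex. If $W$ is the output of a fixed classifier, $\hat r$ is a table of frequencies.

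Condition (b) concerns only covariate adjustment and is also assumed by SRI. If $\pi$ is known, or if there are no covariates and $\hat\pi$ is a sample proportion, it asks only that $\hat m$ be consistent.

**Theorem 2 (Asymptotic Normality).** *Suppose Assumptions 1–4 hold, $J\ge2$, and $\hat u=\hat w$. Let either $p$ be fixed, or $p\to0$ with $np\to\infty$ and $\mathbb E[\tilde h_w^2]>0$. Then*

$$\frac{\sqrt n(\hat\Psi-\Psi)}{\sigma}\xrightarrow{d}\mathcal N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{p}1.$$

The proof is in Appendix S2.4. It allows zero error rates and never uses the determinism of the coding rule.

For categorical labels, the setting of the main SRI theorem is a special case. Rounding the consistent SRI outcome model gives $\mu=e_L$. With error-free coders, (5) then gives $\tilde h_w=0$, so $\sigma^2=V_0$. The SRI limit is thus obtained without any condition on the surrogacy score.

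## 4 Extension: The Proposed Methodology with an Accurate Classifier

### 4.1 Assumptions and minimax risk

Now consider a classifier whose error vanishes, so that $\mu=e_L$. Assume $\min_{a,c}Q_{ac}\ge\tau$ and fixed $p$ throughout this section, except where noted.

For each category $c$, let $d_c=(v_l-v_c)_{l\ne c}$ and define the matrices

$$G_c^{(j)}[l,l']=\sum_{a=1}^k\frac{A^{(j)}_{al}A^{(j)}_{al'}}{A^{(j)}_{ac}}-1,\qquad l,l'\ne c,$$

$$G_c[l,l']=\prod_{j=1}^J\{1+G_c^{(j)}[l,l']\}-1,\qquad \tilde G_c=G_c-\sum_{j=1}^JG_c^{(j)}.$$

The matrix $\tilde G_c$ retains only the interactions between coders. It is zero when $J=1$.

**Proposition 2 (Closed-form Variance).** *If $J\ge2$, then $G_c$ and $\tilde G_c$ are positive definite. Put $\alpha_c=d_c^\top G_c^{-1}d_c$ and $\tilde\alpha_c=d_c^\top\tilde G_c^{-1}d_c$. For $\mu=e_L$ and bounded $u$, with $\bar u_c=\mathbb E[u\mid L=c]$,*

$$\mathbb E[\tilde h_u^2]=\mathbb E\big[\bar u_L^2\,\tilde\alpha_L+(u-\bar u_L)^2\alpha_L\big].$$

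The proof is in Appendix S2.5.

Define the *surrogacy weight* $\omega(Y)=\mathbb E[w\mid Y]$. Without covariates, it is the SRI surrogacy score divided by $\pi$. Let

$$V_1=p^{-1}\mathbb E\big[\bar w_L^2\,\tilde\alpha_L+(\omega-\bar w_L)^2\alpha_L\big],\qquad V_2=p^{-1}\mathbb E\big[(w-\omega)^2\alpha_L\big].$$

Here $V_1>0$, and $V_2>0$ unless the text determines $w$. Since $L$ is a function of $Y$, Proposition 2 gives

$$\operatorname{Var}(\psi_u)=V_0+\lambda_1^2V_1+\lambda_2^2V_2\quad\text{for}\quad u=\lambda_1\omega+\lambda_2(w-\omega). \tag{7}$$

Smaller values of $\lambda_1$ and $\lambda_2$ lower the variance but rely more heavily on the text models.

To describe the accuracy of those models, fix a reference law $P_0$ with coding rule $g_0$ and weight $\omega_0$. These play the role of the fitted models. Let $\mathcal P_n(\epsilon_n,\delta_n)$ contain the laws $P$ that satisfy Assumptions 1–3 and the following conditions:

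- They share $p$ and $\pi$ with $P_0$, and $|\theta-\theta_0|\le\zeta_n$.
- The distributions of $Y$ and of $(L,T,Z)$ are each within total variation distance $\zeta_n$ of those under $P_0$.
- $P\{g(Y)\ne g_0(Y)\}\le\epsilon_n$ and $\|\omega_P-\omega_0\|_{L_2(P)}\le\delta_n$.

**Theorem 3 (Minimax Risk).** *Let $P_0$ satisfy Assumptions 1–3 with $Y$ atomless. Suppose $0<\epsilon_n,\delta_n\le\zeta_n\to0$ and $\sqrt n\delta_n\to\infty$. Write*

$$\mathfrak R_n=\mathfrak R_n\{\mathcal P_n(\epsilon_n,\delta_n)\},\qquad\gamma_n=\min(\epsilon_n,\delta_n\sqrt{\epsilon_n}),\qquad\Lambda(x)=\frac{x}{1+x},$$

*and evaluate $V_0,V_1,V_2$ at $P_0$. There is a constant $C$, not depending on $n$, with the following properties.*

*(a) If $J\ge2$, then*

$$\begin{aligned}n\mathfrak R_n&\ge V_0+V_1\Lambda(n\epsilon_n^2/C)+V_2\Lambda(n\gamma_n^2/C)-o(1),\\ n\mathfrak R_n&\le V_0+V_1\Lambda(Cn\epsilon_n^2)+V_2\Lambda(Cn\gamma_n^2)+o(1).\end{aligned}$$

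*(b) If $J=1$, then $V_0+n\epsilon_n^2/C-o(1)\le n\mathfrak R_n\le V_0+Cn\epsilon_n^2+o(1)$.*

The proof is in Appendix S2.6. The bounds give the following exact limits of $n\mathfrak R_n$.

| Accuracy of the text models | One coder | Two or more coders |
|---|---|---|
| $n\epsilon_n^2\to0$ | $V_0$ | $V_0$ |
| $n\epsilon_n^2\to\infty$ and $n\epsilon_n\delta_n^2\to0$ | $\infty$ | $V_0+V_1$ |
| $n\epsilon_n^2\to\infty$ and $n\epsilon_n\delta_n^2\to\infty$ | $\infty$ | $V_0+V_1+V_2$ |

Both thresholds are sharp. First, $n\mathfrak R_n\to V_0$ if and only if $\epsilon_n=o(n^{-1/2})$. Second, suppose $J\ge2$, $V_2>0$, and $n\epsilon_n^2\to\infty$. Then $n\mathfrak R_n\to V_0+V_1$ if and only if $\delta_n\sqrt{\epsilon_n}=o(n^{-1/2})$.

The $L_2$ error of the classifier is of order $\sqrt{\epsilon_n}$, so the second condition is the analogue of the SRI product condition. It is unnecessary for valid inference, but it is exactly what is needed to save $V_2$.

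### 4.2 Estimation and inference

The procedure in Section 3.2 reaches each limit through the choice of $\hat u$.

**Theorem 4 (Asymptotic Normality with an Accurate Classifier).** *Suppose Assumptions 1–4 hold with $\hat\mu=e_{\hat g(Y)}$, where $\hat\epsilon=\mathbb P\{\hat g(Y)\ne L\}=o_p(1)$ in every fold. Then $\sqrt n(\hat\Psi-\Psi)\to\mathcal N(0,V)$ in distribution, and $\hat\sigma^2\to V$ in probability, in each of these cases.*

- *(a) $J\ge2$ and $\hat u=\hat w$. Here $V=V_0+V_1+V_2$.*
- *(b) $J\ge2$ and $\hat u=\hat\omega(Y)$ is uniformly bounded, with $\|\hat\omega-\omega\|=o_p(1)$ and $\sqrt{\hat\epsilon}\,(\|\hat\omega-\omega\|+\|\hat\pi-\pi\|)=o_p(n^{-1/2})$. Here $V=V_0+V_1$.*
- *(c) $\hat u=0$, so that the correction is omitted, and $\hat\epsilon=o_p(n^{-1/2})$. Here $V=V_0$.*

*Case (c) does not require Assumption 3 or the bound on $Q$. Its rate condition holds if one coder's response probabilities $r(Y)=\mathbb E[e_{\tilde L^{(1)}}\mid Y]$ satisfy $r_L-\max_{c\ne L}r_c\ge\nu$ for a constant $\nu>0$, and $\hat g=\arg\max_c\hat r_c$ with $\|\hat r-r\|=o_p(n^{-1/4})$.*

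The proof is in Appendix S2.7. The last statement uses the standard margin argument for plug-in classifiers (Audibert and Tsybakov, 2007).

## 5 Numerical Illustration

Consider a balanced binary label with scores 0 and 1, no covariates, and a balanced predictor independent of the text. Take $p=3643/248616$, as in Section 2. Let two coders each have accuracy $x$ in both categories, and put $\chi=(2x-1)^2/\{x(1-x)\}$. Then

$$V_0=\frac12,\qquad V_1=\frac1{p\chi^2},\qquad V_2=\frac1{p(\chi^2+2\chi)}.$$

The variance formula for noisy SRI equals $V_0+p^{-1}(\chi^{-1}+\chi^{-2})$; see Appendix S1. The table evaluates these formulas, all of which assume a consistent classifier.

| Coder accuracy | Noisy SRI formula | Theorem 4(a) | Theorem 4(b) | Theorem 4(c) |
|---|---|---|---|---|
| 0.80 | 44.31 | 21.12 | 13.98 | 0.50 |
| 0.85 | 22.88 | 8.16 | 5.12 | 0.50 |
| 0.90 | 11.45 | 2.90 | 1.85 | 0.50 |
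| 0.95 | 4.74 | 0.94 | 0.73 | 0.50 |

As the coders improve, the excess over $V_0$ is of order $1-x$ for SRI and of order $(1-x)^2$ in Theorem 4(a). Under the rate that noisy SRI assumes, the last column applies.

## 6 Conclusion

Two noisy coders and an informative representation suffice for valid inference with optimal variance, and the text model needs no convergence rate. Further gains are governed by two sharp thresholds, one for the classifier and one for the product of the classifier and surrogacy errors.

The results have limits. Labels are categorical, whereas error-free SRI also allows real-valued labels. Coder errors must be non-differential, except in Theorem 4(c). The lower bounds assume positive error rates and texts that do not repeat. At the thresholds themselves, Theorem 3 does not determine the constant inside $\Lambda$. Finally, I do not provide a data-driven choice among the three regimes. When the accuracy of the text models is uncertain, the weight $\hat u=\hat w$ remains valid in all of them.

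# Appendix

## S1 Comparison with SRI under Noisy Annotations

The SRI surrogate outcome for category $c$ is

$$M_c^{\rm SRI}=\prod_{j=1}^2\frac{1\{\tilde L^{(j)}=c\}-\bar A_c^{(j)}}{A_{cc}^{(j)}-\bar A_c^{(j)}},\qquad \bar A_c^{(j)}=\mathbb P(\tilde L^{(j)}=c\mid L\ne c).$$

It differs from (3) in two ways that matter for inference.

First, it is generally biased when $k\ge3$. For identical coders, its mean given $L=l\ne c$ is $\{(A_{cl}-\bar A_c)/(A_{cc}-\bar A_c)\}^2$. This vanishes for every $l\ne c$ only if $A_{cl}$ is constant over those categories.

Second, it is not orthogonal to the error rates. Let $k=2$, $v=e_c$, and $A_{cc}^{(1)}<1$. Set every nuisance estimate to its true value, except $\hat A_{cc}^{(1)}=A_{cc}^{(1)}+n^{-1/3}$. This meets the $o(n^{-1/4})$ conditions of Nakamura (2025, Theorem 4). The surrogate outcome is then multiplied by a factor $\varkappa_n$ with $1-\varkappa_n\asymp n^{-1/3}$. The estimator has mean $\varkappa_n\Psi$ and variance $O(1/n)$, so its $\sqrt n$-scaled error diverges when $\Psi>0$.

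I therefore read the noisy SRI variance formula as applying to binary labels with known error rates. In Section 5, each factor of $M_c^{\rm SRI}$ has conditional variance $1/\chi$. The product has conditional variance $2/\chi+1/\chi^2$ when $L=c$, and $1/\chi^2$ otherwise. Averaging gives the formula used there.

## S2 Theoretical Results

Below, $C$ denotes a constant that may change between appearances. Each true $A^{(j)}$ is strictly diagonally dominant by columns and hence invertible. Summing $Q$ over all coders but the first gives $A^{(1)}$, so $Q$ has full column rank.

### S2.1 Proof of Proposition 1 (Identification)

**Lemma S1.** *Let $J\ge2$, and let $\mathcal X\subset\mathbb R^k$ be a set on which any two coordinate functions are linearly independent. If $R(x)\eta\in\operatorname{col}(Q)$ for all $x\in\mathcal X$, then $\eta=0$.*

*Proof.* Write the derivative of $A^{(j)}$ in direction $\eta$ as $A^{(j)}\Xi^{(j)}$. The columns of $\Xi^{(j)}$ sum to zero. Suppose $R(x)\eta=Qb$. Sum over all coders except $j\ne j'$, and cancel the invertible matrices. This gives

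$$\Xi^{(j)}\operatorname{diag}(x)+\operatorname{diag}(x)\Xi^{(j')\top}=\operatorname{diag}(b).$$

For $c\ne l$, it follows that $\Xi^{(j)}_{cl}x_l+\Xi^{(j')}_{lc}x_c=0$ on $\mathcal X$. All off-diagonal entries therefore vanish. The column sums force the diagonal entries to vanish too. $\square$

**Step 1: Uniqueness.** Suppose $B'Q_{\theta'}^\top=B_0Q_{\theta_0}^\top$. Multiply on the left by $x^\top$ and sum over all coders except $j\ne j'$:

$$\Sigma(x):=A^{(j)}\operatorname{diag}(B_0^\top x)A^{(j')\top}=A'^{(j)}\operatorname{diag}(B'^\top x)A'^{(j')\top}.$$

The matrix $\Sigma(\mathbf 1)$ is invertible, so its primed factors are invertible. Both $A^{(j)}$ and $A'^{(j)}$ thus diagonalize $\Sigma(x)\Sigma(\mathbf 1)^{-1}$. The eigenvalues are $x^\top B_0e_c/\mathbf 1^\top B_0e_c$, which are distinct for generic $x$.

Since columns sum to one, the two matrices agree up to column order. The off-diagonal entries of $A^{(j)}$ are below $1/2$, while the diagonal entries of $A'^{(j)}$ are at least $1/2$. The order is therefore the same. Hence $\theta'=\theta_0$, and full column rank gives $B'=B_0$.

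**Step 2: Stability.** Suppose the derivative of $(B,\theta)\mapsto BQ_\theta^\top$ at $(B_0,\theta_0)$ vanishes in direction $(\dot B,\eta)$. Then $R(x)\eta\in\operatorname{col}(Q)$ for each row $x$ of $B_0$. Lemma S1 gives $\eta=0$, and then $\dot B=0$.

The derivative is thus injective, so this polynomial map has a Lipschitz inverse on a small open ball about $(B_0,\theta_0)$. By Step 1 and compactness, the image of the rest of $\mathcal B$ is bounded away from $B_0Q_{\theta_0}^\top$. These two facts give the inequality for $(B,\theta)$ in a smaller ball.

**Step 3: Relevance.** The function $\mu_c/\mathbb P(L=c)$ is the density of $W$ given $L=c$ with respect to the law of $W$. Relevance therefore makes any two coordinates of $\mu$ linearly independent.

For $r=\mu$, we have $B=\mathbb E[\mu\mu^\top]$. If $Bx=0$ and $x$ has at most two nonzero entries, then $\mathbb E(x^\top\mu)^2=0$, so $x=0$. The other choice is $r=A^{(1)}\mu$, which multiplies $B$ on the left by an invertible matrix. $\square$

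### S2.2 Proof of Lemma 1 (Unbiasedness and Orthogonality)

The matrix $D^{1/2}\Pi D^{1/2}$ is the orthogonal projection onto the complement of $\operatorname{col}(D^{-1/2}Q)$. Thus $\Pi$ is positive semidefinite with kernel $\operatorname{col}(Q)$. Together with $Q^\top M=v$ and $Q^\top\mathbf 1=\mathbf 1$, this proves the first identity in (5).

Conditioning on $W$ gives $H=\mathbb E[R(\mu)^\top\Pi R(\mu)]$. If $\eta^\top H\eta=0$, then $R(\mu)\eta\in\operatorname{col}(Q)$ almost surely, and Lemma S1 gives $\eta=0$. Finally, $R(x)^\top\mathbf 1=0$ because $\mathbf 1^\top Q_\theta x$ does not depend on $\theta$. The second identity now follows from (2). $\square$

Two consequences are used below. First, $M$ and $\Pi R(\mu)$ are bounded and Lipschitz in $(\mu,\theta)$ for $\theta$ near its true value, because the diagonal entries of $D$ lie in $[\tau,1]$.

Second, let $h'$ be (3) evaluated at any bounded inputs $(\mu',\theta',u',\beta')$ with $\theta'$ near $\theta$. Then

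$$\mathbb E[\tilde h'\mid X,L]=h'^\top Q_{\theta'}e_L+h'^\top(Q_\theta-Q_{\theta'})e_L.$$

The first identity in (5) at $\theta'$, followed by a Taylor expansion, gives

$$\mathbb E[\tilde h']=\mathbb E[u'(v_L-v^\top\mu')]-\mathbb E[h'^\top R(e_L)](\theta'-\theta)+O(|\theta'-\theta|^2). \tag{S1}$$

### S2.3 Proof of Theorem 1 (Efficiency Bound)

The constructions in this proof are also used for Theorem 3. Clipping to $[\min v,\max v]$ cannot increase risk, so the lower bounds need only consider bounded estimators.

**Step 1: Replacing random labels by a coding rule.** Let $P^*$ be a law of $(F,T,Z,L)$ whose $F$-marginal is absolutely continuous with respect to that of $P_0$. Extend it by drawing $Y$ from $P_0(\cdot\mid F)$, independently of $(T,Z,L)$ given $F$. Generate $S$ and $\tilde L$ according to Assumptions 2 and 3. This law need not satisfy Assumption 1.

**Lemma S2 (Deterministic Versions).** *If $F$ leaves residual variation, there is a family of laws with deterministic coding rules such that:*

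- *(i) Each has the same $p$, $\theta$, distribution of $Y$, and distribution of $(F,T,Z,L)$ as $P^*$.*
- *(ii) Under each, $(T,Z)$ is independent of $Y$ given $(F,L)$.*
- *(iii) The supremum risk of any bounded estimator over the family is at least its risk under $P^*$.*

*Proof.* For an integer $N\ge1$ and $\xi\in[0,1)^N$, let $U^\xi$ be the fractional part of $NU+\xi_{\lfloor NU\rfloor+1}$. Define

$$g^\xi(Y)=\min\{c:U^\xi<P^*(L\le c\mid F)\}.$$

Under $P^\xi$, draw $Y$ as under $P^*$, set $L=g^\xi(Y)$, and draw $(T,Z)$ from $P^*(\cdot\mid F,L)$. For every fixed $\xi$, the variable $U^\xi$ is uniform and independent of $F$. This proves (i) and (ii). In particular, the target is unchanged.

Now draw $\xi$ uniformly. The $n$ indices $\lfloor NU_i\rfloor$ are distinct with probability at least $1-n^2/N$. Conditional on texts for which they are distinct, the variables $U_i^\xi$ are independent and uniform. The data then have exactly their conditional distribution under $(P^*)^n$.

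The mixture of the laws $(P^\xi)^n$ is therefore within total variation distance $n^2/N$ of $(P^*)^n$. Letting $N\to\infty$ with $n$ fixed proves (iii). $\square$

**Step 2: A least favorable family.** Evaluate all functions at $P_0$, so that $D=\operatorname{diag}(Q\mu)$. Write $w=u_1+u_2$, where $u_1,u_2$ are bounded functions of $W$ and $\mathbb E_0[\tilde h_{u_1}\tilde h_{u_2}]=0$. Put

$$\phi=m+w(v^\top\mu-m)-\Psi,\qquad\sigma_0^2=\mathbb E_0\phi^2,\qquad\sigma_j^2=p^{-1}\mathbb E_0\tilde h_{u_j}^2\quad(j=1,2).$$

By (5), $\mathbb E_0[\tilde h_{u_j}\mid W]=0$. Since $h_u$ is linear in $u$, we have $\sigma^2=\sigma_0^2+\sigma_1^2+\sigma_2^2$.

Equation (3) and $D\mathbf 1=Q\mu$ show that

$$p^{-1}Dh_{u_j}=Qb_j+R(\mu)\eta_j,\qquad\eta_j=-\beta_{u_j}/p, \tag{S2}$$

for a bounded vector $b_j(W)$. Summing the entries gives $\mathbf 1^\top b_j=0$.

For $|s_j|\le\ell_j$, $j=0,1,2$, define $P_s^*$ as follows. Give $W$ density $1+s_0\phi$ relative to $P_0$. Give $L$ the conditional probabilities $\mu_s$, and use the error rates $\theta_s$, where

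$$\mu_s=(1-\kappa)\mu+\frac\kappa k\mathbf 1+s_1b_1+s_2b_2,\qquad\theta_s=\theta_0+s_1\eta_1+s_2\eta_2. \tag{S3}$$

Let $\kappa$ and all $\ell_j$ tend to zero, with $\ell_1,\ell_2$ at most a sufficiently small multiple of $\kappa$. These are then valid laws for large $n$. Their distributions of $(W,L)$ are within $\kappa+C\sum_j\ell_j$ of that under $P_0$.

Since $\mathbb E_0[\phi\mid T,Z]=m(Z)-\Psi$, the propensity score is unchanged. Hence

$$\Psi(s)=\mathbb E_0[(1+s_0\phi)\,w\,v^\top\mu_s].$$

Relative to a fixed measure, the observed-data density is $(1+s_0\phi)\{(Q_{\theta_s}\mu_s)_{\tilde L}\}^S$. By (S2), its scores converge uniformly to $\phi$, $(S/p)\tilde h_{u_1}$, and $(S/p)\tilde h_{u_2}$, which are orthogonal.

For the derivatives of the target, use $wv^\top\mu=\phi+(w-1)m+\Psi$ to obtain $\mathbb E_0[\phi\,wv^\top\mu]=\sigma_0^2$. Also, (5) and (S2) give

$$\sigma_j^2=p^{-1}\mathbb E_0[\tilde h_w\tilde h_{u_j}]=\mathbb E_0[h_w^\top\{Qb_j+R(\mu)\eta_j\}]=\mathbb E_0[wv^\top b_j].$$

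Thus the Fisher information and the gradient satisfy, uniformly in $s$,

$$\mathcal I(s)=\operatorname{diag}(\sigma_0^2,\sigma_1^2,\sigma_2^2)+o(1),\qquad\nabla\Psi(s)=(\sigma_0^2,\sigma_1^2,\sigma_2^2)^\top+o(1).$$

**Step 3: The lower bound.** Give the coordinates $s_j$ independent squared-cosine priors on $[-\ell_j,\ell_j]$. These have mean zero, vanish at the endpoints, and have Fisher information at most $10/\ell_j^2$. Let a bar denote a prior average.

The densities and target are continuously differentiable in $s$, with bounded scores. The van Trees inequality (Gill and Levit, 1995) then states that, for any nonzero vector $x$, the Bayes risk is at least

$$\frac{(x^\top\overline{\nabla\Psi})^2}{n\,x^\top\bar{\mathcal I}x+10\sum_jx_j^2/\ell_j^2}.$$

Using $y^2/z\ge2y-z$ and Lemma S2, any class $\mathcal P$ containing the deterministic versions of all $P_s^*$ satisfies

$$n\mathfrak R_n(\mathcal P)\ge2x^\top\overline{\nabla\Psi}-x^\top\bar{\mathcal I}x-\sum_j\frac{10x_j^2}{n\ell_j^2}. \tag{S4}$$

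Taking $x_j=\Lambda(n\ell_j^2\sigma_j^2/10)\in[0,1]$ yields

$$n\mathfrak R_n(\mathcal P)\ge\sum_{j=0}^2\sigma_j^2\,\Lambda(n\ell_j^2\sigma_j^2/10)-o(1). \tag{S5}$$

For Theorem 1, choose $u_1=w$, $u_2=0$, $\kappa=\zeta_n/2$, and $\ell_j=\iota\zeta_n$ for a small constant $\iota>0$. The deterministic versions belong to $\mathcal P_n(F)$, and (S5) gives $\liminf n\mathfrak R_n\ge\sigma^2$.

**Step 4: The upper bound.** Keep $\mu,m,w,u,\beta_u$ at their reference values. Write $h(\theta')$ and $\psi(\theta')$ for (3) and (4) with $M$, $\Pi$, and $R$ evaluated at $\theta'$. Suppose that, uniformly over the class,

$$\mathbb E_P[\mu e_L^\top]\to\mathbb E_0[\mu e_L^\top],\quad\mathbb E_P[R(e_L)^\top h(\theta_0)]\to0,\quad\operatorname{Var}_P\psi(\theta_P)-\operatorname{Var}_0\psi_u\to0. \tag{S6}$$

Split the sample into two halves. On each half, average $\psi(\hat\theta)$, where $\hat\theta$ is obtained from the other half as in Step 1(b) of Section 3.2. Use $r=\mu$ and add the constraint $|\hat\theta-\theta_0|\le\zeta_n$.

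The true parameters are feasible in this minimization, so Proposition 1 gives $|\hat\theta-\theta_P|\le2C|\hat\Gamma-\Gamma|$. Therefore

$$\mathbb E_P|\hat\theta-\theta_P|^2\le C/n,\qquad|\hat\theta-\theta_P|\le2\zeta_n.$$

Conditional on $\hat\theta$, the half-sample average of $\psi(\hat\theta)-\psi(\theta_P)$ has variance at most $C|\hat\theta-\theta_P|^2/n$. By (S1) and (S6), its mean is $o(1)|\hat\theta-\theta_P|$. Its second moment is thus $o(1/n)$, uniformly over the class.

By (5), the bias of $\psi(\theta_P)$ is $\mathrm b_P=\mathbb E_P[(w-u)(v^\top\mu-v_L)]$. Minkowski's inequality gives

$$\{n\mathbb E_P(\hat\Psi-\Psi(P))^2\}^{1/2}\le\{\operatorname{Var}_0\psi_u+n\,\mathrm b_P^2\}^{1/2}+o(1). \tag{S7}$$

For Theorem 1, take $u=w$, so that $\mathrm b_P=0$. Condition (S6) holds because the relevant moments are expectations of bounded functions of $(W,L)$ that are Lipschitz in $\theta$. Hence $\limsup n\mathfrak R_n\le\sigma^2$. $\square$

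### S2.4 Proof of Theorem 2 (Asymptotic Normality)

For later use, allow any uniformly bounded $\hat u$ with $\|\hat u-u\|=o_p(1)$.

**Step 1: The calibration fold.** Conditional on the training folds, $\hat\Gamma$ has mean $\mathbb E[\hat\mu e_L^\top]Q^\top$, and its entries have variance $O\{1/(np)\}$. Also, $\mathbb E[\hat\mu e_L^\top]\to\mathbb E[\mu e_L^\top]$ in probability. Proposition 1 gives

$$|\hat\theta-\theta|=O_p\{(np)^{-1/2}\}.$$

In the averages defining $\hat\beta$, replacing $\hat\theta$ by $\theta$ costs at most $C|\hat\theta-\theta|$ times the average of $S/p$. This is $o_p(1)$. After that replacement, the conditional variances are $O\{1/(np)\}$.

The conditional means converge to those in (2), because $R$ is linear and

$$\mathbb E[(S/p)(A^{(1)})^{-1}e_{\tilde L^{(1)}}\mid X,L]=e_L.$$

Since $H$ is invertible, $\hat\beta\to\beta_u$ in probability. Lipschitz continuity now gives

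$$\|\hat h-h_u\|=o_p(1),\qquad\|\hat\psi-\psi_u\|=o_p(p^{-1/2}). \tag{S8}$$

**Step 2: The expansion.** By (5) and (S8), $\mathbb E[\hat h^\top R(e_L)]=o_p(1)$. The terms involving $\hat\theta-\theta$ in (S1) are therefore $o_p\{(np)^{-1/2}\}$. Conditional on the other folds,

$$\mathbb E\hat\psi-\Psi=\mathbb E[(\pi/\hat\pi-1)(m-\hat m)]+\hat{\mathrm b}+o_p\{(np)^{-1/2}\},$$

where $\hat{\mathrm b}=\mathbb E[(\hat w-\hat u)(v^\top\hat\mu-v_L)]$. The first term is $o_p\{(np)^{-1/2}\}$ by Assumption 4(b) and Cauchy–Schwarz.

By (S8) and conditional Chebyshev, the centered fold average of $\hat\psi-\psi_u$ has the same order. Summing over folds gives

$$\hat\Psi-\Psi=\frac1n\sum_i(\psi_{u,i}-\mathbb E\psi_u)+\frac1K\sum_{\text{folds}}\hat{\mathrm b}+o_p\{(np)^{-1/2}\}. \tag{S9}$$

**Step 3: The limit.** For $\hat u=\hat w$, we have $\hat{\mathrm b}=0$ and $\mathbb E\psi_w=\Psi$. By (6), $\sigma^2\ge1/(Cp)$ for large $n$ in both cases of the theorem. Since $|\psi_w|\le C/p$ and $np\to\infty$, Lindeberg's condition holds. This proves normality.

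Finally, $\mathbb E(\psi_w-\Psi)^4\le C/p^3$. Chebyshev's inequality gives $n^{-1}\sum_i(\psi_{w,i}-\Psi)^2/\sigma^2\to1$ in probability. By (S8) and conditional Markov, $n^{-1}\sum_i(\hat\psi_i-\psi_{w,i})^2=o_p(1/p)$. The triangle inequality and consistency of $\hat\Psi$ then give $\hat\sigma/\sigma\to1$ in probability. $\square$

### S2.5 Proof of Proposition 2 (Closed-form Variance)

On $\{L=c\}$, we have $D=\operatorname{diag}(Qe_c)$. Use the inner product $\langle x,y\rangle=x^\top Dy$. For $l\ne c$, define functions of the pattern $a$ by

$$z_l^{(j)}=\frac{A^{(j)}_{a_jl}}{A^{(j)}_{a_jc}}-1,\qquad z_l=\prod_j(1+z_l^{(j)})-1,\qquad\tilde z_l=z_l-\sum_jz_l^{(j)}.$$

The variables $z_l^{(j)}$ have mean zero and are independent across coders. Products over different subsets of coders are therefore orthogonal. It follows that $G_c^{(j)}$, $G_c$, and $\tilde G_c$ are the Gram matrices of these three families.

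Invertibility of $A^{(j)}$ makes $G_c^{(j)}$ positive definite. The matrix $\tilde G_c$ is the sum of their entrywise products over subsets of at least two coders. By the Schur product theorem, $\tilde G_c$ is positive definite, and so is $G_c$.

The space $\mathcal S_c=\operatorname{col}\{D^{-1}R(e_c)\}$ consists of all sums of mean-zero functions of individual coders. Thus $\tilde z_l$ is the residual from projecting $z_l$ onto $\mathcal S_c$. Also, $\operatorname{col}(D^{-1}Q)$ is spanned by $\mathbf 1$ and the $z_l$.

Write $u=\bar u_L+u'$. Since $\mathbb E[u'\mid L]=0$, we have $\beta_{u'}=0$ and $h_{u'}=u'(M-v_c\mathbf 1)$ on $\{L=c\}$. The vector $M-v_c\mathbf 1$ lies in the span of the $z_l$ and has inner products $d_c$ with them. Its squared norm is therefore $\alpha_c$.

On $\{L=c\}$, the vector $h_{\bar u}$ is a fixed mean-zero element $h^c$ of $\operatorname{span}(z_l)+\mathcal S_c$. The matrices $R(e_c)$ involve disjoint coordinates of $\theta$ for different $c$. The second identity in (5) hence gives $h^c\perp\mathcal S_c$ for each $c$.

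It follows that $h^c\in\operatorname{span}(\tilde z_l)$, with

$$\langle h^c,\tilde z_l\rangle=\langle h^c,z_l\rangle=\bar u_c(v_l-v_c).$$

Its squared norm is $\bar u_c^2\tilde\alpha_c$. The cross term between $\tilde h_{\bar u}$ and $\tilde h_{u'}$ vanishes because $\mathbb E[u'\mid L,\tilde L]=0$. $\square$

### S2.6 Proof of Theorem 3 (Minimax Risk)

**Step 1: Lower bound for $J\ge2$.** Take $F=(g_0(Y),\lfloor n\omega_0(Y)\rfloor)$. It takes finitely many values and therefore leaves residual variation. Here $\mu=e_{g_0(Y)}$. Set

$$u_1=\mathbb E_0[w\mid F],\qquad u_2=w-u_1.$$

Then $|u_1-\omega_0|\le1/n$ and $\mathbb E_0[u_2\mid F]=0$. In particular, $\beta_{u_2}=0$ and $\mathbb E_0[\tilde h_{u_1}\tilde h_{u_2}]=0$. Proposition 2 gives $\sigma_j^2\to V_j$ for $j=1,2$, and $\sigma_0^2=V_0$. All functions in (S2) are bounded uniformly in $n$.

Use the family (S3) with

$$\kappa=\epsilon_n/2,\qquad(\ell_0,\ell_1,\ell_2)=\iota(\delta_n,\epsilon_n,\gamma_n).$$

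I check that its deterministic versions belong to $\mathcal P_n(\epsilon_n,\delta_n)$ when $\iota$ is a small constant. The conditions on $\pi$, $\theta$, and total variation follow from the construction and Lemma S2(i). Since $g_0$ is a function of $F$, the classification error is at most $\kappa+C(\ell_1+\ell_2)\le\epsilon_n$.

It remains to check the surrogacy weight. By Lemma S2(ii), it equals $\mathbb E_s^*[w\mid F,L]$. On $\{L=l\}$, its difference from $u_1$ is the ratio

$$\frac{\mathbb E_0[u_2(1+s_0\phi)\mu_{s,l}\mid F]}{\mathbb E_0[(1+s_0\phi)\mu_{s,l}\mid F]}.$$

The vector $\bar\mu_s=\mu_s-s_2b_2$ is a function of $F$. For small $\iota$, it satisfies $\bar\mu_{s,l}\ge\kappa/(2k)$, and the denominator is at least $\bar\mu_{s,l}/4$. Because $\mathbb E_0[u_2\mid F]=0$, the numerator is at most $C(\ell_0\bar\mu_{s,l}+\ell_2)$ in absolute value.

The denominator is also the density of $(F,L)$ relative to $P_{0,F}$ times counting measure. Each deterministic version $P$ therefore satisfies

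$$\|\omega_P-u_1\|_{L_2(P)}^2\le C\,\mathbb E_0\sum_l\Big(\ell_0^2\bar\mu_{s,l}+\frac{\ell_2^2}{\bar\mu_{s,l}}\Big)\le C\Big(\ell_0^2+\frac{\ell_2^2}\kappa\Big)\le C\iota^2\delta_n^2. \tag{S10}$$

Since $1/n=o(\delta_n)$, the constraint holds for small $\iota$ and large $n$. Inequality (S5), with $n\ell_0^2\to\infty$, proves the lower bound in (a).

**Step 2: Lower bound for $J=1$.** Keep the same $F$, $\ell_0$, $\ell_1$, and density $1+s_0\phi$. Choose $c$ with $\mathbb E_0[w1\{L=c\}]>0$, and choose $l$ with $v_l\ne v_c$. Define

$$\Omega_s=\mathrm{Id}+(\ell_1+s_1)(e_l-e_c)e_c^\top,\qquad\mu_s=\Omega_se_{g_0(Y)},\qquad A_s=A_0\Omega_s^{-1}.$$

For large $n$, $A_s$ is column-stochastic and satisfies Assumption 3. The changes in the label probabilities and in $A_s$ are $O(\ell_1)$. Class membership follows as in Step 1, with no $\ell_2$ term in (S10).

Since $A_s\mu_s=A_0e_{g_0(Y)}$, the observed-data law does not depend on $s_1$. Hence $\bar{\mathcal I}=\operatorname{diag}(V_0+o(1),0)$. The prior average of the gradient is $(V_0+o(1),\varrho)^\top$, where

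$$\varrho=(v_l-v_c)\,\mathbb E_0[w1\{L=c\}]\ne0.$$

Taking $x=(1,n\ell_1^2\varrho/10)^\top$ in (S4) gives $n\mathfrak R_n\ge V_0+n\ell_1^2\varrho^2/10-o(1)$.

**Step 3: Upper bounds.** For $J\ge2$, use Step 4 of Appendix S2.3 with $\mu=e_{g_0(Y)}$ and

$$u=\lambda_1\omega_0+\lambda_2(w-\omega_0),\qquad\lambda\in[0,1]^2.$$

To verify (S6), replace $\mu$ by $e_L$ and $\theta_P$ by $\theta_0$. This changes the relevant moments by $O(\epsilon_n+\zeta_n)$. After the replacement, $\mathbb E[\tilde h\mid X]=0$, and $h$ is affine in $u$ with bounded coefficients depending on $X$ only through $L$.

The required moments thus involve only bounded functions of $(L,T,Z)$ and the quantities $\mathbb E_P[u^i1\{L=c\}]$ for $i\le2$. They converge uniformly for three reasons:

- Moments of $(L,T,Z)$ converge by the total variation constraint.
- Moments $\mathbb E_P[\omega_0^i1\{L=c\}]$ converge after replacing $L$ by $g_0(Y)$, by the constraint on the law of $Y$.
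- The mixed moment satisfies $\mathbb E_P[w\omega_01\{L=c\}]=\mathbb E_P[\omega_P\omega_01\{L=c\}]=\mathbb E_P[\omega_0^21\{L=c\}]+O(\delta_n)$.

So (S6) holds uniformly in $P$ and $\lambda$.

The difference $\Delta=v_{g_0(Y)}-v_L$ is a bounded function of $Y$ that is nonzero with probability at most $\epsilon_n$. Conditioning on $Y$ gives

$$\mathrm b_P=(1-\lambda_1)\mathbb E_P[\omega_0\Delta]+(1-\lambda_2)\mathbb E_P[(\omega_P-\omega_0)\Delta].$$

Both expectations are $O(\epsilon_n)$. The second is also $O(\delta_n\sqrt{\epsilon_n})$ by Cauchy–Schwarz. With (7), this gives

$$\operatorname{Var}_0\psi_u+n\,\mathrm b_P^2\le V_0+\{\lambda_1^2V_1+C(1-\lambda_1)^2n\epsilon_n^2\}+\{\lambda_2^2V_2+C(1-\lambda_2)^2n\gamma_n^2\}.$$

The minimum of $\lambda^2V+(1-\lambda)^2y$ over $[0,1]$ is $V\Lambda(y/V)$ when $V>0$, and zero when $V=0$. The minimized bound stays bounded in $n$, so (S7) proves the upper bound in (a).

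For $J=1$, average $m+w(v_{g_0(Y)}-m)$ over the sample, with $m$ taken from $P_0$. Its variance is $\{V_0+o(1)\}/n$ and its bias is $O(\epsilon_n)$, uniformly over the class. This proves the upper bound in (b). $\square$

### S2.7 Proof of Theorem 4 (Asymptotic Normality with an Accurate Classifier)

Here $W=L$ is relevant and $\|\hat\mu-e_L\|^2=2\hat\epsilon$. Expansion (S9) applies in cases (a) and (b), with $u=w$ and $u=\omega$. It also applies in case (c), where $\hat h=h_0=0$ and no annotation model enters its derivation. The variances are given by (7), or directly by the definition of $V_0$ in case (c).

It remains to bound $\hat{\mathrm b}$. In case (a), it is zero. In case (b), $v_{\hat g(Y)}-v_L$ is a function of $Y$, so

$$|\hat{\mathrm b}|=\big|\mathbb E[\{(\hat w-w)+(\omega-\hat\omega)\}(v_{\hat g(Y)}-v_L)]\big|\le C\sqrt{\hat\epsilon}\,(\|\hat\pi-\pi\|+\|\hat\omega-\omega\|).$$

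In case (c), $|\hat{\mathrm b}|\le C\hat\epsilon$. Thus $\hat{\mathrm b}=o_p(n^{-1/2})$ in every case. Normality and variance consistency follow as in Appendix S2.4.

For the final statement, suppose $\hat g(Y)=c\ne L$. Then $\hat r_c\ge\hat r_L$, while $r_L-r_c\ge\nu$. This forces $|\hat r-r|^2\ge\nu^2/2$. By Markov's inequality,

$$\hat\epsilon\le2\|\hat r-r\|^2/\nu^2=o_p(n^{-1/2}).\qquad\square$$
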